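# Adaptive LASSO Penalized Minimum Density Power Divergence Estimation in Long Panels: Sharp Thresholds for the Oracle Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixed-effect panel data models are often fitted by minimizing the density power divergence (DPD). Goswami and Mondal combined a least squares approximation (LSA) of this criterion with the Adaptive LASSO. They obtained the oracle property for $n\to\infty$ individuals, with the number of periods $m$ and the DPD parameter $\gamma$ fixed. We let both $m$ and $\gamma$ vary with $n$ and give a necessary and sufficient condition for their conclusion. For fixed $\gamma$ the boundary is $m\sim\log n/K(2\gamma)$, where $K(a)=\frac12\{\log(1+a)-a/(1+a)\}$, and we find the limit law inside the critical window. A data-driven penalty level and a new studentization retain selection consistency, oracle equivalence and normal inference for the fixed effects up to the larger boundary $m\sim\log n/K(\gamma)$. Between the two boundaries the unstudentized limits are stable. Beyond the second, even the oracle estimator is inconsistent. All results concern global minimizers.

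## 1. Introduction

Panel data consist of repeated measurements on the same individuals, and linear mixed-effect models [1] are the standard way to describe the resulting dependence. The number of measurements per individual is often in the tens or hundreds. Large-sample theory should then allow the length $m$ of the panel to grow with the number $n$ of individuals.

The density power divergence of Basu et al. [2] gives a robust alternative to likelihood estimation. Ghosh and Basu [3] extended it to non-homogeneous observations, Mandal et al. [4] to panel data, and Saraceno et al. [5] to linear mixed models. The limit theory in [5] keeps the cluster sizes bounded, as does that of Sugasawa et al. [6] for a hierarchical divergence. There are signs that long response vectors cause difficulty. The fixed-$m$ variance formula in [5] grows exponentially in $m$ relative to that of maximum likelihood, and componentwise and composite criteria have been proposed for multivariate data [7, 8].

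For variable selection, the Adaptive LASSO [9] attains the oracle property of Fan and Li [10]. The least squares approximation of Wang and Leng [11] applies it to a general preliminary estimator; see also [12]. These results take the limit behaviour of the preliminary estimator as an assumption. Goswami and Mondal [13] applied the construction to the DPD in mixed-effect panels and obtained the oracle property for fixed $m$ and $\gamma$. They remarked, without proof, that the approach carries over to growing $m$, with $n$ fixed or growing. A revised version of their paper keeps $m$ fixed and assumes a consistent preliminary minimizer.

The main contribution of this paper is to determine exactly when their conclusion holds, and to extend the oracle property past the point where that conclusion fails. We allow arbitrary sequences $m=m_n$ and bounded sequences $\gamma=\gamma_n$, with heterogeneous designs and coefficients that converge at different rates. Theorem 1 gives the extended oracle property. Theorem 2 gives the necessary and sufficient condition for the form stated in [13]. Theorem 3 describes what happens beyond each boundary, and shows that the preliminary and oracle estimators are inconsistent when $m\to\infty$ with $n$ and $\gamma$ fixed. We know of no earlier result of this kind for the minimum DPD estimator, penalized or not.

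The two boundaries arise because the DPD weights are exponentials of $\chi^2_m$ variables. For scalar sums of random exponentials, two critical points, critical windows and stable limits are known from the work of Bovier et al. [14] on the random energy model and from Ben Arous et al. [15]. Our truncation of the weights follows Chatterjee and Diaconis [16]. The additional work here is the global control of a non-convex criterion, an expansion at a random rate, and the studentization.

The paper is organized as follows. Sections 2–4 describe the model, the divergence criterion and the penalized estimator. Section 5 states the results, Section 6 evaluates the boundaries numerically, and Section 7 concludes. The proofs are in the Appendices.

## 2. Model Description

For $i=1,\dots,n$ we observe
$$y_i=x_i\beta+z_i\alpha_i+u_i\in\mathbb R^m. \tag{1}$$
The matrices $x_i\in\mathbb R^{m\times k}$ and $z_i\in\mathbb R^{m\times p}$ are non-random. The vectors $\alpha_i\sim N(0,\Sigma)$ and $u_i\sim N(0,\sigma^2I_m)$ are all independent. With $\theta=(\beta,\operatorname{vech}\Sigma,\sigma^2)$, the response $y_i$ has the $N(x_i\beta,\Omega_i(\theta))$ density $f_{i\theta}$, where
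$$\Omega_i(\theta)=z_i\Sigma z_i^\top+\sigma^2I_m .$$
We write $Q_i(\theta)=(y_i-x_i\beta)^\top\Omega_i(\theta)^{-1}(y_i-x_i\beta)$.

The dimensions $k,p\ge1$ and the true value $\theta_0$ are fixed. The length $m>p$ and the designs may depend on $n$. Let $\mathcal S=\{j:\beta_{0j}\ne0\}$, assumed non-empty, and put $\theta_1=(\beta_{\mathcal S},\operatorname{vech}\Sigma,\sigma^2)$ and $\theta_2=\beta_{\mathcal S^c}$.

The letters $c,C$ denote positive constants that do not depend on $n,m,\gamma$ or $i$, and $\asymp$ means equality up to such constants. For a positive definite matrix $M$, $|M|$ is its determinant and $M^{-1/2}$ is the inverse of its lower triangular Cholesky factor. The standard normal distribution function is $\Phi$.

## 3. Minimum Density Power Divergence Estimator

For $\gamma>0$ the DPD criterion is
$$H_n(\theta)=\frac1n\sum_{i=1}^n\Big\{\int f_{i\theta}^{1+\gamma}-\Big(1+\frac1\gamma\Big)f_{i\theta}^\gamma(y_i)\Big\}. \tag{2}$$
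The preliminary estimator $\tilde\theta$ is any measurable global minimizer of $H_n$ over the parameter set $\Theta$. The oracle estimator $\check\theta$ is any such minimizer over $\{\theta\in\Theta:\theta_2=0\}$.

Individual $i$ enters the estimating equations with weight $\tilde f_i^{\,\gamma}$, where $\tilde f_i=f_{i\tilde\theta}(y_i)$. In a long panel these weights are very unequal. We summarize them by their mean and by Kish's effective sample size [17]:
$$\hat\mu=\frac1n\sum_i\tilde f_i^{\,\gamma},\qquad \hat N=\frac{(\sum_i\tilde f_i^{\,\gamma})^2}{\sum_i\tilde f_i^{\,2\gamma}}. \tag{3}$$

## 4. Variable Selection with Adaptive LASSO Penalty

The DPD Adaptive LASSO-LSA estimator $\hat\theta$ of [13] minimizes, over $\Theta$,
$$\tfrac12(\theta-\tilde\theta)^\top\nabla^2H_n(\tilde\theta)(\theta-\tilde\theta)+\lambda\sum_{j=1}^kw_j|\beta_j|,\qquad w_j=|\tilde\beta_j|^{-\nu}. \tag{4}$$
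If $\tilde\beta_j=0$, then $\beta_j$ is held at zero. We allow any fixed $\nu\ge1$; the two versions of [13] use $\nu=1$ and $\nu=2$.

Let $x_{i\mathcal S}$ contain the columns of $x_i$ indexed by $\mathcal S$, and let $\tilde J_i=x_{i\mathcal S}^\top\Omega_i(\tilde\theta)^{-1}x_{i\mathcal S}$. For inference we propose the matrix
$$\hat\Gamma=\hat B^{-1}\hat A\hat B^{-1},\qquad \hat B=\frac1{1+\gamma}\sum_i\tilde f_i^{\,\gamma}\tilde J_i,\qquad \hat A=\sum_i\tilde f_i^{\,2\gamma}\,\frac{Q_i(\tilde\theta)}m\,\tilde J_i. \tag{5}$$
It keeps the observed length of each standardized residual vector and averages over its direction. In practice $\mathcal S$ is replaced by the selected set, which equals $\mathcal S$ with probability tending to one by Theorem 1.

## 5. Asymptotic Properties

Unless stated otherwise, $n\to\infty$, $m=m_n$ is arbitrary, and $0<\gamma=\gamma_n\le\bar\gamma<\infty$. In place of the high-level conditions of [13], we use the following explicit ones.

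**R1)** The set $\Theta=\Theta_\beta\times\Theta_\Sigma\times[\underline\sigma^2,\bar\sigma^2]$ is fixed, compact and convex, with $\theta_0$ in its interior. The matrices in $\Theta_\Sigma$ are positive definite, and $\underline\sigma^2>0$.

**R2)** For all $i,l$, we have $z_i^\top z_i\succeq cI$ and $|z_i^\top z_i|\le C|z_l^\top z_l|$.

**R3)** There is $D_\beta=\operatorname{diag}(d_1,\dots,d_k)$, with $d_j\ge1$ possibly depending on $n$, such that the matrices $J_i=D_\beta^{-1}x_i^\top\Omega_i(\theta_0)^{-1}x_iD_\beta^{-1}$ satisfy $J_i\preceq CI$ and $n^{-1}\sum_iJ_i\succeq cI$.

**R4)** The possibly random penalty level satisfies $\hat N^{1/2}\lambda/\hat\mu\xrightarrow{p}0$ and $\hat N\lambda/\hat\mu\xrightarrow{p}\infty$.

In a random-intercept model with bounded covariates, R3) is a non-collinearity condition. One takes $d_j=1$ for time-invariant covariates and $d_j=\sqrt m$ for covariates that vary within individuals. For fixed $m$ and $\gamma$, R4) reduces to the condition $\sqrt n\lambda\to0$, $n\lambda\to\infty$ of [13].

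Put $L=\sqrt m+\gamma m$ and $D=\operatorname{diag}(D_\beta,I_{p(p+1)/2},L)$. This is the scaling under which the expected Hessian of $H_n$ is well conditioned. Define
$$K(a)=\frac12\Big\{\log(1+a)-\frac a{1+a}\Big\},\qquad T_n(a)=\frac{\log n-mK(a)}{\frac a{1+a}\sqrt{m/2}}. \tag{6}$$

**Lemma 1 (Consistency of the global minimizer).** *Suppose that R1)–R3) hold. Then $D(\tilde\theta-\theta_0)\xrightarrow{p}0$ if and only if $T_n(\gamma)\to\infty$. In that case $\hat N\xrightarrow{p}\infty$ and $D_\beta(\tilde\beta-\beta_0)=O_p(\hat N^{-1/2})$.*

Thus $\lambda=\hat\mu\hat N^{-3/4}$ satisfies R4) whenever $T_n(\gamma)\to\infty$.

**Theorem 1 (Oracle properties in long panels).** *Suppose that R1)–R4) hold and $T_n(\gamma)\to\infty$. Then:*

a) **Asymptotic normality.** $\hat\Gamma^{-1/2}(\hat\beta_{\mathcal S}-\beta_{0\mathcal S})\xrightarrow{d}N(0,I)$.

b) **Selection consistency.** $P(\{j:\hat\beta_j\neq0\}=\mathcal S)\to1$.

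c) **Oracle equivalence.** $D(\hat\theta-\theta_0)\xrightarrow{p}0$ *and* $\hat N^{1/2}D(\hat\theta-\check\theta)\xrightarrow{p}0$.

Next consider the deterministic sandwich matrix
$$\Gamma_n=\{E\nabla_1^2H_n(\theta_0)\}^{-1}\operatorname{Cov}\{\nabla_1H_n(\theta_0)\}\{E\nabla_1^2H_n(\theta_0)\}^{-1},$$
where $\nabla_1$ differentiates in $\theta_1$. In this notation, the main theorem of [13] states that for fixed $m$ and $\gamma$,
$$\Gamma_n^{-1/2}(\hat\theta_1-\theta_{10})\xrightarrow{d}N(0,I)\quad\text{and}\quad P(\hat\theta_2=0)\to1. \tag{7}$$

**Theorem 2 (Exact range of the sandwich limit).** *Suppose that R1)–R3) hold.*

a) **Critical window.** *If $T_n(2\gamma)\to x\in(-\infty,\infty]$, then $T_n(\gamma)\to\infty$, and under R4),*
$$\Gamma_n^{-1/2}(\hat\theta_1-\theta_{10})\xrightarrow{d}N\big(0,\Phi(x)I\big).$$

b) **Necessity and sufficiency.** *Some choice of $\lambda$, random or not, yields (7) if and only if $T_n(2\gamma)\to\infty$.*

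For fixed $\gamma$, the boundaries in Theorems 2 and 1 are $m\sim\log n/K(2\gamma)$ and $m\sim\log n/K(\gamma)$. For $\gamma\to0$ they are $\gamma^2m\sim\log n$ and $\gamma^2m\sim4\log n$, so Theorem 1 covers panels four times as long as (7) can.

Panels of every length are covered if $\gamma$ is reduced. If $m\to\infty$ and $\gamma^2m\to c_0<\infty$, then (7) holds under R4), however fast $m$ grows. By (A.8), the fixed-effect block of $\Gamma_n$ is then asymptotic to $e^{c_0/2}$ times the covariance of oracle generalized least squares.

**Theorem 3 (Beyond the boundaries).** *Suppose that R1)–R3) hold, $\gamma$ is fixed, $m\to\infty$, and $m^{-1}\log n\to K(a)$ for some $a\ge0$.*

a) **Stable limits.** *Let $\gamma<a<2\gamma$ and assume R4). For each $j\in\mathcal S$ there are constants*
$$\tau_{nj}=d_j^{-1}\exp\Big\{-mK\Big(\frac{a-\gamma}{1+\gamma}\Big)+o(m)\Big\}$$
*such that $(\hat\beta_j-\beta_{0j})/\tau_{nj}$ converges to the law with characteristic function $\exp(-|t|^{a/\gamma})$.*

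b) **Inconsistency.** *Let $0\le a<\gamma$; here $n$ may stay bounded. Then $\tilde\sigma^2$ and $\check\sigma^2$ converge in probability to $\min(s^*\sigma_0^2,\bar\sigma^2)$, where*
$$s^*=\frac{\gamma}{(1+a)\{\log(1+\gamma)-2K(a)\}}>1 .$$

In case b), no estimator can be both consistent and asymptotically equivalent to $\check\theta$. The constant $1/K(\gamma)$ in Theorem 1 is therefore sharp.

## 6. Numerical Illustration

The table evaluates the formulas above at the values of $\gamma$ used in [13]. No simulation is involved.

| $\gamma$ | Boundary of $m/\log n$ for (7) | Boundary of $m/\log n$ for Theorem 1 | $s^*$ when $m/\log n\to\infty$ |
|---|---|---|---|
| 0.2 | 39.4 | 127.8 | 1.097 |
| 0.5 | 10.4 | 27.7 | 1.233 |
| 0.8 | 5.9 | 14.0 | 1.361 |

These boundaries are reached at ordinary sample sizes. The setting $n=60$, $m=20$, $\gamma=0.8$ considered in [13] has $T_n(2\gamma)\approx0.36$, which is near the centre of the critical window.

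## 7. Conclusion

The oracle property with the usual sandwich covariance is attainable exactly when $T_n(2\gamma)\to\infty$. Calibrating the penalty by $\hat N$ and studentizing by (5) extends it to $T_n(\gamma)\to\infty$. This is exactly the range in which the preliminary estimator is consistent on the scale $D$.

As in [13], the results assume a correctly specified Gaussian model with fixed $k$ and $p$. We have not treated contaminated data, nor the limit law when $T_n(\gamma)$ stays bounded.

## References

[1] N. M. Laird, J. H. Ware, Random-effects models for longitudinal data, Biometrics 38 (1982).

[2] A. Basu, I. R. Harris, N. L. Hjort, M. C. Jones, Robust and efficient estimation by minimising a density power divergence, Biometrika 85 (1998).

[3] A. Ghosh, A. Basu, Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression, Electron. J. Stat. 7 (2013).

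[4] A. Mandal, B. H. Beyaztas, S. Bandyopadhyay, Robust density power divergence estimates for panel data models, arXiv:2108.02408.

[5] G. Saraceno, A. Ghosh, A. Basu, C. Agostinelli, Robust estimation under linear mixed models: the minimum density power divergence approach, arXiv:2010.05593.

[6] S. Sugasawa, F. K. C. Hui, A. H. Welsh, Robust linear mixed models using hierarchical gamma-divergence, arXiv:2407.01883.

[7] S. Chakraborty, A. Basu, A. Ghosh, A componentwise estimation procedure for multivariate location and scatter: robustness, efficiency and scalability, arXiv:2410.21166.

[8] A. Ghosh, C. Agostinelli, A. Basu, A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination, arXiv:2608.18914.

[9] H. Zou, The adaptive lasso and its oracle properties, J. Amer. Statist. Assoc. 101 (2006).

[10] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001).

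[11] H. Wang, C. Leng, Unified LASSO estimation by least squares approximation, J. Amer. Statist. Assoc. 102 (2007).

[12] T. Suzuki, N. Yoshida, Penalized least squares approximation methods and their applications to stochastic processes, arXiv:1811.09016.

[13] U. Goswami, S. Mondal, Adaptive LASSO penalized minimum density power divergence estimation through least squares approximation: application to bone mineral density data from the SWAN study, arXiv:2609.34266.

[14] A. Bovier, I. Kurkova, M. Löwe, Fluctuations of the free energy in the REM and the $p$-spin SK models, Ann. Probab. 30 (2002).

[15] G. Ben Arous, L. V. Bogachev, S. A. Molchanov, Limit theorems for sums of random exponentials, Probab. Theory Related Fields 132 (2005).

[16] S. Chatterjee, P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. 28 (2018).

[17] L. Kish, Survey Sampling, Wiley, 1965.

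[18] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996).

[19] M. C. Laskowski, Vapnik–Chervonenkis classes of definable sets, J. London Math. Soc. 45 (1992).

[20] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

## Appendix A: Proof of Lemma 1

Every claim in the Appendices can be checked along subsequences. We therefore assume that $m$, $\gamma^2m$, $T_n(\gamma)$ and $T_n(2\gamma)$ have limits in the extended real line.

**Step 1: Canonical form.** Put $h=D(\theta-\theta_0)=(h_\beta,h_v)$, with $h_v=(h_\Sigma,h_\sigma)$, and $s=\sigma^2/\sigma_0^2=1+h_\sigma/(L\sigma_0^2)$. Since $D\succeq I$, a fixed ball around $h=0$ lies in the interior of $\Theta$.

Let $G_i=(z_i^\top z_i)^{-1}$, and let the columns of $O_i$ be an orthonormal basis of the orthogonal complement of the range of $z_i$. Form $\mathsf T_i$ by stacking $(\Sigma_0+\sigma_0^2G_i)^{-1/2}G_iz_i^\top$ on top of $\sigma_0^{-1}O_i^\top$. Define
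$$e_i=\mathsf T_i(y_i-x_i\beta_0)=(\zeta_i,\eta_i)\in\mathbb R^p\times\mathbb R^{m-p},\qquad F_i=\mathsf T_ix_iD_\beta^{-1}.$$
The $e_i$ are i.i.d. $N(0,I_m)$, $F_i^\top F_i=J_i$, and $Q_i:=Q_i(\theta_0)=\|e_i\|^2$.

Under $\theta$, the law of $e_i$ is $N(F_ih_\beta,S_i)$, where $S_i=\operatorname{diag}(S_i',sI_{m-p})$ and $S_i'$ is the standardized version of $\Sigma+\sigma^2G_i$. The matrix $S_i$ is affine in $h_v$. By R1) and R2), uniformly on $\Theta$,
$$S_i\asymp I,\qquad \|S_i-I\|_F^2\asymp\|h_\Sigma\|^2+m(s-1)^2. \tag{A.1}$$
By R3), for every unit vector $u$,
$$\#\{i:\|F_iu\|\ge c\}\ge cn. \tag{A.2}$$

Split $F_i$ into its first $p$ rows $F_i'$ and its remaining rows $F_i''$. Let $\Pi_i$ be the orthogonal projection onto $\mathbb R^p\oplus\operatorname{range}(F_i'')$, and put $\xi_i=\|\Pi_ie_i\|^2$. This subspace has dimension at most $p+k$, contains the range of $F_i$, and is invariant under $S_i$. On its orthogonal complement, of dimension $m_i$ say, $S_i$ equals $sI$. Hence
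$$Q_i(\theta)\ge(Q_i-\xi_i)/s,\qquad \log|S_i|=m_i\log s+O(1). \tag{A.3}$$

Let $\mu_n=n^{-1}\sum_i\int f_{i\theta_0}^{1+\gamma}$ and $b_i=\mu_n^{-1}\int f_{i\theta_0}^{1+\gamma}$. The $b_i$ average to one. Since $|\Omega_i(\theta_0)|=\sigma_0^{2(m-p)}|z_i^\top z_i|\,|\Sigma_0+\sigma_0^2G_i|$, R2) gives $|\log b_i|\le C\gamma$. Define
$$V_i=(1+\gamma)^{m/2}e^{-\gamma Q_i/2},\qquad \ell_i=\log\frac{f_{i\theta}(y_i)}{f_{i\theta_0}(y_i)},\qquad t_i=|S_i|^{-\gamma/2}.$$
Then $f_{i\theta}^\gamma(y_i)=\mu_nb_iV_ie^{\gamma\ell_i}$, and
$$\mathcal H(h):=\frac{H_n(\theta)}{(1+\gamma)\mu_n}=\frac1n\sum_ib_i\Big\{\frac{t_i}{1+\gamma}-\frac{V_ie^{\gamma\ell_i}}\gamma\Big\}.$$

**Step 2: The weights.** Let $P_a$ and $E_a$ refer to $e_i\sim N(0,I/(1+a))$. The density of $P_a$ with respect to the true law is $W_i=(1+a)^{m/2}e^{-aQ_i/2}$. Thus
$$E[V_i\phi]=E_\gamma\phi,\qquad E[V_i^2\phi]=\kappa E_{2\gamma}\phi,\qquad \kappa=\Big(1+\frac{\gamma^2}{1+2\gamma}\Big)^{m/2}\le e^{\gamma^2m/2}.$$

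Let $a\in\{\gamma,2\gamma\}$ and $T_n(a)\to x$. Under $P_a$,
$$\log W_i=mK(a)+\frac a{1+a}\sqrt{\frac m2}\;\frac{m-\chi_m^2}{\sqrt{2m}} .$$
If $\gamma^2m$ is bounded, this variable is tight and $x=\infty$. Otherwise $\gamma^2m\to\infty$ and the central limit theorem applies. In both cases,
$$P_a(W_i\le\epsilon n)\to\Phi(x)\ \text{ for every }\epsilon>0,\qquad\text{so}\qquad E_a\min(W_i/n,\,n/W_i)\to0. \tag{A.4}$$
In particular, $nP(W_i>n)=E_a[n/W_i;W_i>n]\to0$. Truncation at $W_i\le n$ and Chebyshev's inequality now give
$$n^{-1}\sum_ib_iW_i\xrightarrow{p}\Phi(x). \tag{A.5}$$

Suppose that $T_n(\gamma)\to\infty$. If $E_\gamma\phi_i(e_i)^2\le C$, then
$$n^{-1}\sum_i(V_i\phi_i-E_\gamma\phi_i)\xrightarrow{p}0. \tag{A.6}$$
Indeed, the part with $V_i\le\epsilon n$ has variance at most $C\epsilon$. The remainder has $L^1$ norm at most $CP_\gamma(V_i>\epsilon n)^{1/2}\to0$.

Also $nP(V_i>\epsilon n)\le P_\gamma(V_i>\epsilon n)/\epsilon\to0$, so $\max_iV_i=o_p(n)$. Together with (A.5) and the Cauchy–Schwarz inequality, this shows that
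$$N:=n^2\Big/\sum_ib_i^2V_i^2\quad\text{satisfies}\quad N\xrightarrow{p}\infty,\qquad N\le n(1+o_p(1)).$$

**Step 3: Local bounds.** Put $M_i=1+\xi_i+|Q_i-m|/L$. Under $P_a$ with $0\le a\le2\gamma$, we have $|Q_i-m|\le|\chi_m^2-m|+2L$. Since $L\ge\sqrt m$, it follows that $E_ae^{2\delta M_i}\le C$ for all small fixed $\delta>0$.

On a fixed ball around $h=0$, every derivative of $\ell_i$ of a given positive order is bounded by $CM_i$. The only term of $\ell_i$ that needs care is $-\frac{m-p}2\log s-\|\eta_i\|^2/(2s)$. Its first derivative in $h_\sigma$ is
$$\frac{\|\eta_i\|^2-(m-p)s}{2s^2L\sigma_0^2},$$
and its higher derivatives are $O((m+Q_i)/L^2)$. All are $O(M_i)$ because $L^2\ge m$. The derivatives of $t_i$ are bounded because $\gamma m\le L$.

In particular $|\ell_i|\le C\|h\|M_i$. Given $\delta$, on a sufficiently small fixed ball we therefore have
$$|\partial(e^{\gamma\ell_i}/\gamma)|\le Ce^{\delta M_i/2},\qquad |e^{j\gamma\ell_i}-1|\le C\|h\|e^{\delta M_i/2}\quad(j=1,2), \tag{A.7}$$
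where $\partial$ is any derivative of fixed positive order. By Markov's inequality, the second and third derivatives of $\mathcal H$ are $O_p(1)$ uniformly on this ball. No condition on $T_n$ is needed for this.

Let $\psi_i=\nabla\ell_i(0)$. Using $t_i=E_\gamma e^{(1+\gamma)\ell_i}$, we obtain
$$U:=-\nabla\mathcal H(0)=\frac1n\sum_ib_i(V_i\psi_i-E_\gamma\psi_i),\qquad B:=E\nabla^2\mathcal H(0)=\frac1n\sum_ib_iE_\gamma\psi_i\psi_i^\top .$$
Put $A=n\operatorname{Cov}U$. If $\dot S_i$ is the derivative of $S_i$ in a unit direction $u$, then $u^\top\psi_i=e_i^\top F_iu_\beta+\frac12(e_i^\top\dot S_ie_i-\operatorname{tr}\dot S_i)$. Consequently,
$$E_a(u^\top\psi_i)^2=\frac{\|F_iu_\beta\|^2}{1+a}+\frac{2\|\dot S_i\|_F^2+a^2(\operatorname{tr}\dot S_i)^2}{4(1+a)^2}. \tag{A.8}$$
Here $\|\dot S_i\|_F^2\asymp\|u_\Sigma\|^2+mu_\sigma^2/L^2$ and $\operatorname{tr}\dot S_i=(m-p)u_\sigma/(L\sigma_0^2)+O(\|\dot S_i\|_F)$. So (A.8) is bounded for $0\le a\le2\gamma$, and its average over $i$ is bounded below for $a\in\{\gamma,2\gamma\}$.

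It follows that $B\asymp I$ and $(c\kappa-C)I\preceq A\preceq C\kappa I$. Moreover $Y=u^\top\psi_i$ has mean zero, so the Cauchy–Schwarz inequality gives $\operatorname{Var}(V_iY)\,EY^2\ge(E_\gamma Y^2)^2$. Averaging over $i$ yields $A\succeq cI$. Therefore
$$B\asymp I,\qquad A\asymp\kappa I. \tag{A.9}$$
By parity, both matrices are block diagonal with respect to $(h_\beta,h_v)$. Subscripts on $B$ will denote principal submatrices.

If $T_n(\gamma)\to\infty$, then (A.6) and the third-derivative bound give
$$\sup_{\|h\|\le\delta_n}\|\nabla^2\mathcal H(h)-B\|\xrightarrow{p}0\quad\text{whenever }\delta_n\xrightarrow{p}0. \tag{A.10}$$

**Step 4: Global consistency.** Assume $T_n(\gamma)\to\infty$. Put $\rho=\gamma/(1+\gamma)$ and $r=\bar\gamma/(1+\bar\gamma)<1$, and define
$$\Lambda_i=-\tfrac12\log|S_i|-\tfrac{1+\gamma}2\{Q_i(\theta)-Q_i\}.$$
This is the log-density of $N(F_ih_\beta,S_i/(1+\gamma))$ with respect to $P_\gamma$, and $\gamma\ell_i=\rho(\log t_i+\Lambda_i)$. For every real $y$, the ratio $(e^{\rho y}-1)/\rho$ is nondecreasing in $\rho$. Hence
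$$\frac{H_n(\theta)-H_n(\theta_0)}{\mu_n}\ge\mathcal G(\theta):=\frac1n\sum_ib_i\Big\{t_i-1-V_i\,\frac{t_i^re^{r\Lambda_i}-1}r\Big\}.$$
Let $t=s^{-\gamma(m-p)/2}$, so that $t_i\asymp t$. We shall prove that, for each $\epsilon>0$,
$$\liminf_n\inf_{\|h\|\ge\epsilon}\frac{E\mathcal G(\theta)}{1+t^r}>0,\qquad \sup_\Theta\frac{|\mathcal G(\theta)-E\mathcal G(\theta)|}{1+t^r}\xrightarrow{p}0. \tag{A.11}$$
Neither $\tilde\theta$ nor $\check\theta$ has a larger criterion value than $\theta_0$. So (A.11) gives $\tilde h\xrightarrow{p}0$ and $\check h\xrightarrow{p}0$.

*First claim of (A.11).* Let $g(y)=y-1-(y^r-1)/r$. This function is positive on $[0,\infty)\setminus\{1\}$, vanishes at $1$, and satisfies $g(y)\sim y$ at infinity. We have
$$E\mathcal G=\frac1n\sum_ib_i\Big\{g(t_i)+\frac{t_i^r}r\big(1-E_\gamma e^{r\Lambda_i}\big)\Big\}.$$
With $\bar S_i=(1-r)S_i+rI$, Gaussian integration and $S_i\asymp I$ give
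$$\begin{aligned}-\log E_\gamma e^{r\Lambda_i}&=\frac{r(1-r)(1+\gamma)}2\,h_\beta^\top F_i^\top\bar S_i^{-1}F_ih_\beta+\frac12\log\frac{|\bar S_i|}{|S_i|^{1-r}}\\&\ge c\big(\|F_ih_\beta\|^2+\|S_i-I\|_F^2\big).\end{aligned}$$

Suppose that $E\mathcal G/(1+t^r)\to0$ along some sequence of parameters. The terms $g(t_i)$ force $t\asymp1$. The other terms, with (A.1) and (A.2), then force $h_\beta\to0$, $h_\Sigma\to0$ and $m(s-1)^2\to0$. Thus $t_i/t\to1$ uniformly, and the terms $g(t_i)$ force $t\to1$, that is, $\gamma m(s-1)\to0$. Hence $h\to0$, which proves the first claim.

*Second claim of (A.11).* Put $\phi_i(\theta)=(t_i/t)^re^{r\Lambda_i}$ and $\bar\phi_i=\sup_\Theta\phi_i$. By (A.5), it suffices to show that
$$\sup_\Theta\Big|n^{-1}\sum_ib_i(V_i\phi_i-E_\gamma\phi_i)\Big|\xrightarrow{p}0. \tag{A.12}$$

Write $Y_i=(1+\gamma)(Q_i-\xi_i)$. Using (A.3) and maximizing over $s$,
$$\sup_\Theta\Lambda_i\le C+\frac{1+\gamma}2\xi_i+\frac{m_i}2\Big(\frac{Y_i}{m_i}-1-\log\frac{Y_i}{m_i}\Big),$$
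where the last term is zero if $m_i=0$. Under $P_\gamma$, the variables $(1+\gamma)\xi_i$ and $Y_i$ are independent chi-squares with $m-m_i\le p+k$ and $m_i$ degrees of freedom. By Chernoff's bound, the last term exceeds $y$ with probability at most $2e^{-y}$. As $r<1$, there is $\epsilon_0>0$ such that $E_\gamma\bar\phi_i^{1+\epsilon_0}\le C$.

We use two standard facts.

- A parametric family of functions on a Euclidean space, given by a fixed finite formula in arithmetic operations, exponentials and logarithms, is a VC-subgraph class. This holds because the real exponential field is o-minimal [18] and definable families in an o-minimal structure are VC classes [19].
- A VC-subgraph class has $L^2$ covering numbers at most $(C/\epsilon)^C$ at radius $\epsilon$ times the norm of its envelope, uniformly over probability measures [20, Theorem 2.6.7].

The function $\phi_i$ is one such formula in $(h_\beta,\Sigma,\sigma^2)$ and
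$$\big(\zeta_i,\ \|\eta_i\|^2,\ F_i''^\top\eta_i,\ F_i',\ F_i''^\top F_i'',\ G_i,\ m,\ \gamma\big).$$
The dimension of this list does not depend on $n$.

Keep only the terms of (A.12) with $V_i\le\epsilon n$ and $\bar\phi_i\le C_0$. By symmetrization and Dudley's entropy bound, their expected supremum is at most
$$\frac Cn\Big(\sum_iC_0^2\,E[V_i^2;V_i\le\epsilon n]\Big)^{1/2}\le CC_0\sqrt\epsilon .$$
The discarded terms have expected supremum at most
$$C\max_iE_\gamma[\bar\phi_i;\ V_i>\epsilon n\text{ or }\bar\phi_i>C_0]\le CC_0^{-\epsilon_0}+o(1).$$
Letting $n\to\infty$, then $\epsilon\to0$, then $C_0\to\infty$ proves (A.12).

**Step 5: Necessity.** Suppose that $T_n(\gamma)\to x<\infty$. Then $\gamma^2m\to\infty$ and $L\sim\gamma m$. The last coordinate of $\psi_i$ is
$$\frac{\|\eta_i\|^2-(m-p)}{2L\sigma_0^2}+O\Big(\frac{1+\xi_i}L\Big).$$
In $L^1(P_\gamma)$ it equals $-1/\{2(1+\gamma)\sigma_0^2\}+o(1)$, uniformly in $i$. By (A.5),
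$$U_\sigma=\frac{1-\Phi(x)}{2(1+\gamma)\sigma_0^2}+o_p(1).$$
If $\tilde h\xrightarrow{p}0$, then $\nabla\mathcal H(\tilde h)=0$ with probability tending to one. Step 3 would then give $\|U\|\le O_p(1)\|\tilde h\|\xrightarrow{p}0$, a contradiction.

**Step 6: Squared weights.** For the rest of this appendix, $T_n(\gamma)\to\infty$. We show that, for small $\delta$,
$$n^{-2}\sum_iV_i^2e^{\delta M_i}=O_p(1/N). \tag{A.13}$$

Recall that $P(|\chi^2_m-m|>y)\le2e^{-c\min(y^2/m,\,y)}$. For a large constant $C_0$, this gives $P_{2\gamma}(|Q_i-m|>C_0L)\le2e^{-\gamma^2m}$. By the Cauchy–Schwarz inequality,
$$E[V_i^2e^{\delta M_i};|Q_i-m|>C_0L]\le C\kappa e^{-\gamma^2m/2}\le C.$$
These terms contribute $O_p(1/n)=O_p(1/N)$.

For the other terms, $Q_i/m\le C$. The ratio $\xi_i/Q_i$ is independent of $Q_i$, so
$$E[\xi_i^j\mid Q_i]=Q_i^j\,E\xi_i^j/EQ_i^j\le(Q_i/m)^jE\xi_i^j.$$
Thus $E[e^{\delta M_i}\mid Q_i]\le C$ for these terms when $\delta$ is small. The conditional Markov inequality proves (A.13).

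From (A.5), (A.7), (A.13) and $\tilde h\xrightarrow{p}0$ we obtain
$$\hat\mu/\mu_n\xrightarrow{p}1,\qquad\hat N/N\xrightarrow{p}1. \tag{A.14}$$

**Step 7: Expansion of the fixed effects.** Put
$$U_\beta(h_v)=-\nabla_\beta\mathcal H(0,h_v)=\frac1n\sum_ib_iV_ie^{\gamma\ell_i(0,h_v)}F_i^\top S_i^{-1}e_i .$$
Each summand, and each of its derivatives in $h_v$, is odd in $e_i$, whereas $V_i$ and $M_i$ are even. Condition on the vectors $e_i$ up to sign. By (A.7), $U_\beta(h_v)$ and each derivative of fixed order have conditional second moment at most $Cn^{-2}\sum_iV_i^2e^{\delta M_i}$ on a small ball.

On this ball, Sobolev's inequality bounds the $C^1$ norm of a function by the $L^2$ norms of finitely many of its derivatives. By (A.13), the $C^1$ norm of $U_\beta(\cdot)$ is therefore $O_p(N^{-1/2})$. In particular, $U_\beta=U_\beta(0)=O_p(N^{-1/2})$ and $U_\beta(\tilde h_v)=U_\beta+o_p(N^{-1/2})$.

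The equation $\nabla_\beta\mathcal H(\tilde h)=0$ and (A.10) give $(B_\beta+o_p(1))\tilde h_\beta=U_\beta(\tilde h_v)$. The same argument applies to $\check h$ in the coordinates $\mathcal S$. Hence
$$\tilde h_\beta=B_\beta^{-1}U_\beta+o_p(N^{-1/2}),\qquad\check h_{\mathcal S}=B_{\mathcal S}^{-1}U_{\mathcal S}+o_p(N^{-1/2}). \tag{A.15}$$
Together with (A.14), this completes the proof. ∎

## Appendix B: Proof of Theorem 1

**Parts b) and c).** Let $R=\nabla^2\mathcal H(\tilde h)=B+o_p(1)$. After division by $(1+\gamma)\mu_n$, the objective (4) becomes
$$\tfrac12(h-\tilde h)^\top R(h-\tilde h)+\sum_j\pi_j|d_j\beta_{0j}+h_j|,\qquad\pi_j=\frac{\lambda w_j}{(1+\gamma)\mu_nd_j}.$$

For $j\in\mathcal S$ we have $w_j=O_p(1)$, so $\sqrt N\pi_j\xrightarrow{p}0$ by R4) and (A.14). For $j\notin\mathcal S$, with probability tending to one, $w_j\ge|\tilde\beta_j|^{-1}=d_j/|\tilde h_j|$. Then
$$\sqrt N\pi_j\ge\frac{cN\lambda/\mu_n}{\sqrt N|\tilde h_j|}\xrightarrow{p}\infty .$$

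Partition according to $(\theta_1,\theta_2)$. Let $\varpi$ have entries $\pi_j\operatorname{sign}\beta_{0j}$ on $\mathcal S$ and zeros in the variance coordinates. Define
$$h_2^*=0,\qquad h_1^*=\tilde h_1+R_{11}^{-1}(R_{12}\tilde h_2-\varpi).$$
By (A.15), $h^*-\tilde h=O_p(N^{-1/2})$. With probability tending to one, $h^*$ therefore lies in the parameter set, has the correct signs on $\mathcal S$, and satisfies
$$[R(h^*-\tilde h)]_1=-\varpi,\qquad|[R(h^*-\tilde h)]_j|<\pi_j\quad(j\notin\mathcal S).$$
These are the optimality conditions of a strictly convex problem. Hence $\hat h=h^*$, which proves b) and the first assertion of c).

Both $\tilde h$ and $\check h$ solve $\nabla_1\mathcal H=0$. Thus $\check h_1=\tilde h_1+\bar R_{11}^{-1}\bar R_{12}\tilde h_2$, where $\bar R=B+o_p(1)$ is the average Hessian on the segment joining them. Subtracting gives $\hat h-\check h=o_p(N^{-1/2})$, which completes c).

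**Part a).** By c) and (A.15),
$$\hat h_{\mathcal S}=B_{\mathcal S}^{-1}U_{\mathcal S}+o_p(N^{-1/2}). \tag{B.1}$$
Given $\mathbf Q=(Q_1,\dots,Q_n)$, the $e_i$ are independent and uniform on spheres. So $U_{\mathcal S}$ has conditional mean zero and conditional covariance
$$\Delta=n^{-2}\sum_ib_i^2V_i^2(Q_i/m)(J_i)_{\mathcal S}.$$
Since $Q_i/m\le CM_i$, (A.13) gives $N\Delta=O_p(1)$.

*Nondegeneracy.* A few individuals may dominate $\Delta$, and the $J_i$ may be singular. We show that nevertheless $(N\Delta)^{-1}=O_p(1)$. By (A.2) and a finite net of the unit sphere, it suffices to prove, for deterministic sets $\mathcal I$ with $|\mathcal I|\ge cn$, that
$$\sum_{i\le n}V_i^2=O_p\Big(\sum_{i\in\mathcal I}V_i^2Q_i/m\Big). \tag{B.2}$$

Let $\mathsf F$ and $\mathsf f$ be the $\chi^2_m$ distribution function and density. Integrating $(y\mathsf f(y))'=(m-y)\mathsf f(y)/2$ gives
$$\frac{\mathsf f(y)}{\mathsf F(y)}=\frac{E[m-Q_1\mid Q_1\le y]}{2y}. \tag{B.3}$$
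This is at least $\gamma/2$ when $y\le m/(1+\gamma)$.

Order the individuals so that $Q_{(1)}<Q_{(2)}<\cdots$, with corresponding weights $V_{(1)}>V_{(2)}>\cdots$. Apply (A.6) to the indicator of $\{Q_i\le m/(1+\gamma)\}$, which has $P_\gamma$-probability at least $1/2$. Since $\max_iV_i=o_p(n)$, for each fixed $l_0$ we have $Q_{(l_0)}\le m/(1+\gamma)$ with probability tending to one. On this event (B.3) gives
$$V_{(1)}/V_{(l_0)}\le\mathsf F(Q_{(l_0)})/\mathsf F(Q_{(1)})=O_p(1),$$
because the middle term is a ratio of uniform order statistics.

The ranks form a uniform random permutation. Apply Hoeffding's inequality for sampling without replacement. Outside an event of probability at most $\sum_{l\ge l_0}e^{-c^2l/2}$, at least $cl/2$ of the $l$ largest weights belong to $\mathcal I$, for every $l_0\le l\le n$. Summation by parts then gives
$$\sum_{i\in\mathcal I}V_i^2\ge\frac c2\sum_l\min(V_{(l)},V_{(l_0)})^2\ge\frac c2\Big(\frac{V_{(l_0)}}{V_{(1)}}\Big)^2\sum_{i\le n}V_i^2 .$$
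As $l_0$ is arbitrary, $\sum_iV_i^2=O_p(\sum_{\mathcal I}V_i^2)$.

Finally, for small $\epsilon$, Chernoff's bound gives
$$E[V_i^2;Q_i<\epsilon m]\le(1+\gamma)^m(e\epsilon)^{m/2}\le C\sqrt\epsilon.$$
Also $\sum_iV_i^2\ge cn$ with probability tending to one. The terms with $Q_i<\epsilon m$ therefore form an arbitrarily small fraction of $\sum_iV_i^2$, in probability, as $\epsilon\to0$. This proves (B.2).

*Conditional normality.* Put $\Gamma^*=B_{\mathcal S}^{-1}\Delta B_{\mathcal S}^{-1}$. Given $\mathbf Q$, any unit linear combination of $(\Gamma^*)^{-1/2}B_{\mathcal S}^{-1}U_{\mathcal S}$ has the law of $\sum_i\tau_i\omega_i$. Here the $\tau_i$ are functions of $\mathbf Q$ with $\sum_i\tau_i^2=1$, and $\omega_i=\sqrt m\,g_{i1}/\|g_i\|$ for independent $g_i\sim N(0,I_m)$.

The differences $\omega_i-g_{i1}$ are independent and centred, with
$$E(\omega_i-g_{i1})^2=m^{-1}E(\|g_i\|-\sqrt m)^2\le2/m. \tag{B.4}$$
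If $m\to\infty$, the sum is thus within $o(1)$ in $L^2$ of a standard normal variable. If $m$ is bounded, so are the $V_i$. Then $\max_i\tau_i^2=O_p(n^{-1}\log n)$, and Lyapunov's theorem applies. In both cases (B.1) gives $(\Gamma^*)^{-1/2}\hat h_{\mathcal S}\xrightarrow{d}N(0,I)$.

*Estimation of $\Gamma^*$.* Near $h=0$ we have $|Q_i(\theta)-Q_i|/m\le C\|h\|M_i$ and $\|F_i^\top S_i^{-1}F_i-J_i\|\le C\|h\|$. Also $B_{\mathcal S}=\{n(1+\gamma)\}^{-1}\sum_ib_i(J_i)_{\mathcal S}$. Hence (A.6), (A.7) and (A.13) give
$$\frac{D_{\mathcal S}^{-1}\hat BD_{\mathcal S}^{-1}}{n\mu_n}=B_{\mathcal S}+o_p(1),\qquad\frac{D_{\mathcal S}^{-1}\hat AD_{\mathcal S}^{-1}}{(n\mu_n)^2}=\Delta+o_p(1/N).$$
So $ND_{\mathcal S}\hat\Gamma D_{\mathcal S}-N\Gamma^*\xrightarrow{p}0$, while $N\Gamma^*$ and its inverse are $O_p(1)$. The Cholesky factor is continuous, and
$$(D_{\mathcal S}\hat\Gamma D_{\mathcal S})^{-1/2}\hat h_{\mathcal S}=\hat\Gamma^{-1/2}(\hat\beta_{\mathcal S}-\beta_{0\mathcal S}).$$
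Part a) follows. ∎

## Appendix C: Proof of Theorem 2

We first show that if $T_n(2\gamma)\to x\in[-\infty,\infty]$, then for any deterministic nonzero vectors $u=u_n$,
$$u^\top U\big/\{\operatorname{Var}(u^\top U)\}^{1/2}\xrightarrow{d}N(0,\Phi(x)). \tag{C.1}$$

Scale $u$ so that $u^\top Au=\kappa$. By (A.9), $\|u\|\le C$. Put
$$Y_i=b_iu^\top\psi_i,\qquad W_i=V_i^2/\kappa,\qquad X_i=Y_i\sqrt{W_i/n}.$$
Then $W_i$ is the density of $P_{2\gamma}$, $|Y_i|\le CM_i$, and $E|X_i|\le C(n\kappa)^{-1/2}$. The left side of (C.1) equals $\sum_i(X_i-EX_i)$.

Truncate at $W_i\le n$. By (A.4) and the Cauchy–Schwarz inequality, $nP(W_i>n)\to0$ and
$$\sum_iE[|X_i|;W_i>n]=\frac1n\sum_iE_{2\gamma}\big[|Y_i|\sqrt{n/W_i};\,W_i>n\big]\to0,$$
$$\sum_iE[X_i^4;W_i\le n]=\frac1n\sum_iE_{2\gamma}\big[Y_i^4\,W_i/n;\,W_i\le n\big]\to0 .$$
By Lyapunov's theorem, it remains to show that the variance of the truncated sum tends to $\Phi(x)$. This variance is
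$$1-n^{-1}\sum_iE_{2\gamma}[Y_i^2;W_i>n]+o(1).$$
For $x=\infty$ it tends to one by (A.4).

Let $x<\infty$. Then $\gamma^2m\to\infty$, so $\kappa\to\infty$ and $m/L^2\to0$. We use two approximations under $P_{2\gamma}$, both uniform in $i$.

- The variable $Y_i$ is a function of $\Pi_ie_i$ plus a bounded multiple of $(\|\eta_i\|^2-m+p)/L$, whose variance tends to zero. So $Y_i$ is within $o(1)$ in $L^2$ of a function of $\Pi_ie_i$.
- The event $\{W_i>n\}$ has the form $\{Q_i<q\}$. The density of $Q_i-\xi_i$ is $O(m^{-1/2})$, so this event differs with probability $O(m^{-1/2})$ from $\{Q_i-\xi_i<q\}$, which is independent of $\Pi_ie_i$.

Therefore $E_{2\gamma}[Y_i^2;W_i>n]=(1-\Phi(x))E_{2\gamma}Y_i^2+o(1)$. Since
$$n^{-1}\sum_iE_{2\gamma}Y_i^2=1+\sum_i(EX_i)^2=1+O(1/\kappa),$$
(C.1) follows.

Put $\epsilon_n=\sqrt{\kappa/n}$. By (A.9) and Markov's inequality,
$$U=O_p(\epsilon_n),\qquad N^{-1/2}=O_p(\epsilon_n),\qquad D_1\Gamma_nD_1=\operatorname{Cov}(B_1^{-1}U_1)\asymp\epsilon_n^2I. \tag{C.2}$$

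**Part a).** If $\gamma^2m$ is bounded, then $T_n(\gamma)\to\infty$ directly. Otherwise, $K(2\gamma)-K(\gamma)\ge c\gamma^2$ gives $T_n(\gamma)\ge c\gamma\sqrt m-C\to\infty$.

By (A.10), $\check h_1=(B_1+o_p(1))^{-1}U_1$. Theorem 1c) and (C.2) then give $\hat h_1=B_1^{-1}U_1+o_p(\epsilon_n)$. The claim follows from (C.1) and the Cramér–Wold device.

**Part b).** Sufficiency follows from a) and Theorem 1b), with $\lambda=\hat\mu\hat N^{-3/4}$. For necessity, suppose that (7) holds while $T_n(2\gamma)\to x<\infty$.

*Case 1: $T_n(\gamma)\to\infty$.* By Lemma 1 and (A.10), $\tilde h=B^{-1}U+o_p(\epsilon_n)$. By (7) and (C.2), $\hat h_\beta=O_p(\epsilon_n)$. The point $(\hat h_\beta,\tilde h_v)$ is feasible and has the same penalty as $\hat h$. Comparing the two objective values gives
$$\tfrac12(\hat h_v-\tilde h_v)^\top R_{vv}(\hat h_v-\tilde h_v)\le-(\hat h_v-\tilde h_v)^\top R_{v\beta}(\hat h_\beta-\tilde h_\beta).$$
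Since $B$ is block diagonal, $R_{v\beta}=o_p(1)$. Hence $\hat h_v=B_v^{-1}U_v+o_p(\epsilon_n)$. By (C.1), the standardized error of $\hat\sigma^2$ converges to $N(0,\Phi(x))$. As $\Phi(x)<1$, this contradicts (7).

*Case 2: $T_n(\gamma)$ is bounded above.* Then $\gamma^2m\to\infty$. With $\rho=\gamma/(1+\gamma)$,
$$\log\kappa-mK(\gamma)=\tfrac m2\{\rho-\log(1+\rho)\}\ge c\gamma^2m .$$
Thus $\log(\kappa/n)\ge c\gamma^2m-C\gamma\sqrt m\to\infty$. By (C.2), the diagonal entry of $\Gamma_n$ belonging to $\Sigma_{11}$ diverges. But $\hat\Sigma_{11}$ is bounded by R1), so its standardized error tends to zero. This again contradicts (7). ∎

## Appendix D: Proof of Theorem 3

We use Cramér's theorem in the form $m^{-1}\log\mathsf F(m/(1+a'))\to-K(a')$ for $a'\ge0$. It is unaffected by a bounded change in the degrees of freedom.

**Part a).** Here $T_n(\gamma)\to\infty$. Let $\alpha=a/\gamma\in(1,2)$. Define $q_n$ by $\mathsf F(q_n)=1/n$, and put $V_*=(1+\gamma)^{m/2}e^{-\gamma q_n/2}$.

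Cramér's theorem gives $q_n/m\to1/(1+a)$. It also gives $E[Q_1\mid Q_1\le y]/m\to1/(1+a)$ for $y=q_n+O(1)$. By (B.3), $\mathsf f(y)/\mathsf F(y)\to a/2$ for such $y$. As $\mathsf F$ is log-concave, for all $y>0$,
$$nP(V_1>yV_*)\to y^{-\alpha},\qquad nP(V_1>yV_*)\le y^{-\alpha'}, \tag{D.1}$$
where $\alpha'=2\mathsf f(q_n)/\{\gamma\mathsf F(q_n)\}\to\alpha$.

It follows that
$$P(\max_iV_i>V_*/\epsilon)\le\epsilon^{\alpha'},\qquad nE[V_1^2;V_1<\epsilon V_*]\le C\epsilon^{2-\alpha'}V_*^2.$$
Hence $\sum_iV_i^2=O_p(V_*^2)$, that is, $N^{-1/2}=O_p(V_*/n)$. Moreover,
$$\sum_i(V_i/V_*)^2\,\big|Q_i/m-(1+a)^{-1}\big|\xrightarrow{p}0. \tag{D.2}$$
Indeed, $Q_i=q_n+O(1)$ when $\epsilon\le V_i/V_*\le1/\epsilon$. The terms with $V_i<\epsilon V_*$ are negligible as $\epsilon\to0$, by the Cauchy–Schwarz inequality and (A.13).

Let $u$ be the column of $B_{\mathcal S}^{-1}$ belonging to $j$, padded with zeros, and put $c_i=b_i\|F_iu\|$. By (B.1), (B.4) and (D.2), $n\hat h_j/V_*$ has, up to an $o_p(1)$ term, the law of
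$$(1+a)^{-1/2}\sum_ic_i(V_i/V_*)\,g_{i1},$$
where the $g_{i1}$ are independent standard normal variables, independent of $\mathbf Q$. The characteristic function of this sum at $t$ is
$$\prod_iE\exp\Big\{-\frac{t^2c_i^2}{2(1+a)}\frac{V_i^2}{V_*^2}\Big\}.$$

By (D.1) and dominated convergence,
$$nE\big[1-e^{-vV_1^2/V_*^2}\big]=\int_0^\infty e^{-y}\,nP\big(V_1>V_*\sqrt{y/v}\big)\,dy\to C_\alpha v^{\alpha/2},$$
where $C_\alpha=\int_0^\infty e^{-y}y^{-\alpha/2}dy$. By monotonicity, the convergence is uniform for bounded $v\ge0$. The product therefore equals $\exp\{-|\varsigma_nt|^\alpha+o(1)\}$, uniformly for bounded $t$, where
$$\varsigma_n^\alpha=C_\alpha(2+2a)^{-\alpha/2}\,n^{-1}\sum_ic_i^\alpha.$$
By (A.2), $\varsigma_n\asymp1$.

Take $\tau_{nj}=\varsigma_nV_*/(nd_j)$. Its stated order follows from
$$\frac1m\log\frac{V_*}n\to\frac12\log(1+\gamma)-\frac\gamma{2(1+a)}-K(a)=-K\Big(\frac{a-\gamma}{1+\gamma}\Big).$$

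**Part b).** Since $t_i\asymp s^{-\gamma m/2}$ and $b_i\asymp1$, we have, uniformly on $\Theta$,
$$c-CZ(\theta)\le s^{\gamma m/2}H_n(\theta)/\mu_n\le C-cZ(\theta), \tag{D.3}$$
where $Z(\theta)=n^{-1}(1+\gamma)^{m/2}\sum_ie^{-\gamma Q_i(\theta)/2}$ and the constants may now depend on the fixed $\gamma$. With the convention $\gamma/0=\infty$, define the continuous, strictly increasing function
$$\varphi(s)=\begin{cases}\dfrac12\log(1+\gamma)-K(a)-\dfrac\gamma{2s(1+a)},&s\le\gamma/a,\\[2mm] \dfrac12\log\dfrac{1+\gamma}{1+\gamma/s},&s\ge\gamma/a.\end{cases}$$
With $y=(1+\gamma)/(1+a)>1$, we have $\varphi(1)=\frac12(\log y+1-y)<0$ and $\varphi(\gamma/a)=\frac12\log y>0$. So the zero of $\varphi$ lies in $(1,\gamma/a)$ and equals $s^*$.

*Upper bound.* We claim that $Z(\theta)\le\exp\{m(\varphi(s)+o_p(1))\}$ uniformly on $\Theta$. By (A.3), we may replace $Q_i(\theta)$ by $Q_i''/s$, where $Q_i''=Q_i-\xi_i\sim\chi^2_{m_i}$. For fixed $s\ge\gamma/a$, the claim then follows from Markov's inequality. For fixed $s<\gamma/a$, use
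$$e^{-\gamma Q_i''/(2s)}\le e^{-aQ_i''/2}\exp\{-\tfrac12(\gamma/s-a)\min_lQ_l''\}.$$
Apply Markov's inequality to the average of the first factors. For the second factor, a union bound gives $\min_lQ_l''/m\ge(1+a)^{-1}-o_p(1)$. Monotonicity in $s$ and continuity of $\varphi$ make the bound uniform.

*Lower bound.* Fix an admissible $s<\gamma/a$, and let $\theta_s=(\beta_0,\operatorname{vech}\Sigma_0,s\sigma_0^2)$. Choose the individual $i$ with the smallest $\|\eta_i\|$. Then $\|\eta_i\|^2/m\le(1+a)^{-1}+o_p(1)$, by Cramér's theorem if $a>0$ and by the law of large numbers if $a=0$. The corresponding $\zeta_i$ is standard normal, so $Q_i(\theta_s)=\|\eta_i\|^2/s+O_p(1)$. This single term gives $Z(\theta_s)\ge\exp\{m(\varphi(s)-o_p(1))\}$.

*Location of the minimum.* Let $\bar s=\bar\sigma^2/\sigma_0^2$ and $\varphi_1(s)=\varphi(s)-\frac\gamma2\log s$. Differentiation shows that $\varphi_1$ is strictly decreasing for $s>1$.

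Suppose that $s^*<\bar s$, and let $\epsilon$ be small. By (D.3) and the two bounds, with probability tending to one:

- $H_n>0$ wherever $s\le s^*-\epsilon$;
- $H_n/\mu_n\ge-\exp\{m(\varphi_1(s^*+2\epsilon)+o_p(1))\}$ wherever $s\ge s^*+2\epsilon$;
- $H_n(\theta_{s^*+\epsilon})/\mu_n\le-\exp\{m(\varphi_1(s^*+\epsilon)-o_p(1))\}$.

Hence every global minimizer has $|s-s^*|\le2\epsilon$.

Suppose instead that $s^*\ge\bar s$. With probability tending to one, $H_n/\mu_n\ge c(\bar s-\epsilon)^{-\gamma m/2}$ wherever $s\le\bar s-\epsilon$. On the other hand, $H_n(\theta_{\bar s})/\mu_n\le C\bar s^{-\gamma m/2}$. So every global minimizer has $s>\bar s-\epsilon$.

All the comparison points $\theta_s$ have $\theta_2=0$. The argument therefore applies to both $\tilde\theta$ and $\check\theta$. ∎
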